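# Global Sensitivity and Bernstein–von Mises Theorems for Stick-Breaking Priors

Claude

*Autonomous unpublished manuscript*

Every distribution on the unit interval defines a stick-breaking prior, and the $\mathrm{Beta}(1,\alpha)$ distribution that gives the Dirichlet process is usually chosen for convenience. We determine how much this choice can affect the exact posterior. Over log-density perturbations of size $\delta$ and Hölder exponent $\gamma\in(0,1)$, and over all samples of size $n$, the largest change in the posterior has exact order $\delta n^{-\gamma}$. Over a sup-norm ball, however small, it does not tend to zero. We then ask which of these priors quantify uncertainty correctly. For an arbitrary stick distribution, the Bernstein–von Mises theorem holds at atomless distributions if and only if the stick distribution function is regularly varying at zero with index one. For Hölder perturbations of the Dirichlet process, it is guaranteed at all discrete distributions if and only if $\gamma\ge 1/2$.

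## 1 Introduction

A stick-breaking prior builds a random probability measure by repeatedly removing a random fraction of the remaining mass and placing it at a random location. Independent $\mathrm{Beta}(1,\alpha)$ fractions give the Dirichlet process (Ferguson, 1973; Sethuraman, 1994). Its posterior has a closed form, and its credible sets are asymptotically valid confidence sets. Few analysts, however, believe in beta fractions in particular. One would like to know whether a similar distribution would have led to the same conclusions, and whether those conclusions would have had the same guarantees.

Giordano, Liu, Jordan and Broderick (2023) studied the first question locally. They multiply the stick density by $e^{\phi}$ for a bounded function $\phi$, and show that the optimum of a truncated variational approximation is Fréchet differentiable in $\phi$. The derivative is a fast diagnostic for a given data set. As they point out, it need not extrapolate to perturbations of fixed size. It also leaves open how the exact posterior behaves, and whether more data remove the sensitivity.

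The obstacle to an exact analysis is that the data do not reveal the order in which the observed atoms were broken off the stick. Under the Dirichlet process this order can be integrated out explicitly. For a general stick distribution, the posterior is a mixture over all orderings of the observed clusters. When clusters are numerous, its components are far apart and the perturbation changes their probabilities by large factors.

In this paper we control that mixture and obtain four results: (1) a finite-sample bound on the change in the entire posterior, valid for every data set and of optimal worst-case order; (2) a necessary and sufficient condition for a bounded perturbation to wash out uniformly over data sets, which fails in every sup-norm neighborhood of the Dirichlet process; (3) a necessary and sufficient condition for the Bernstein–von Mises (BvM) theorem at atomless distributions, with no assumption on the stick distribution; and (4) the exact smoothness that guarantees the BvM theorem at all discrete distributions.

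The theorems concern samples drawn from the random measure itself. Because the first is uniform over samples, it also applies to the latent variables of any mixture model.

Section 2 discusses earlier work, and Section 3 describes the posterior. Sections 4 and 5 give the results on sensitivity and on the BvM theorem. Section 6 treats mixtures. Full proofs are in the appendices.

## 2 Related Work

Priors with general i.i.d. sticks were studied by Hjort (2000), and priors with general beta sticks by Ishwaran and James (2001). With i.i.d. sticks, the ordered partition of a sample is a regenerative composition (Gnedin and Pitman, 2005), and the posterior given the order is of neutral-to-the-right type (James, 2006). Lemma 1 below records this known structure.

The BvM theorem for the Dirichlet process is due to Lo (1983). James (2008) and Franssen and van der Vaart (2022) found the posterior limit for the Pitman–Yor process, including a bias that can invalidate credible sets at discrete distributions. These proofs use explicit posterior representations that are unavailable here. To our knowledge, no BvM theorem was known for general i.i.d. sticks.

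The closest antecedent of our exponent $1/2$ is Kim and Lee (2004). For neutral-to-the-right priors in survival analysis, they prove a BvM theorem under a Hölder-type condition of order above $1/2$ on the Lévy density at zero, and they give priors with slower rates. In their model the order of the atoms is observed. In ours it is latent, and the threshold appears at discrete distributions.

Multiplicative perturbations come from the local robustness literature (Gustafson, 1996). Our global, data-uniform formulation follows Catalano and Lavenant (2025), who measure the merging of posteriors by optimal transport. In a related metric they obtain the rate $1/n$ for two Dirichlet processes, and a slower rate for normalized generalized gamma priors. Their method is built on completely random measures and does not cover general stick distributions.

Our proofs use two familiar devices. We recover a posterior by continuing its predictive sequence (Blackwell and MacQueen, 1973; Fong, Holmes and Walker, 2023). We compare two laws on orderings one coordinate at a time, in the spirit of Stein's method for Gibbs measures (Bresler and Nagaraj, 2019; Reinert and Ross, 2019).

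## 3 The Model and Its Posterior

### 3.1 A stick-breaking model

Let $\mu$ be a probability measure on $(0,1)$ with distribution function $F$, and let $H$ be an atomless probability measure on $\mathbb R^d$. Draw $\nu_k\sim\mu$ and $\beta_k\sim H$, all independently, and set

$$
P=\sum_{k\ge1}\nu_k\prod_{j<k}(1-\nu_j)\,\delta_{\beta_k},\qquad x_1,\dots,x_n\mid P\overset{iid}{\sim}P .
$$

Ties divide the sample $x$ into $K$ *blocks*. We write $W_B$ for the mass that $P$ gives to the value of block $B$, and $\mathbb P_n$ for the empirical measure. We use the standard version of the posterior, which is defined for every sample: the weights depend only on the partition, and the unobserved atoms are i.i.d. from $H$.

**Perturbations.** Fix $\alpha>0$. For bounded measurable $\phi$, let $\Pi_\phi(\cdot\mid x)$ be the posterior when

$$
\mu(d\nu)\propto e^{\phi(\nu)}(1-\nu)^{\alpha-1}d\nu .
$$

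A subscript $0$ refers to the Dirichlet process, $\phi=0$. For $0\le\gamma<1$, define

$$
\mathcal B_\gamma(\delta)=\{\phi:\ |\phi(s)-\phi(t)|\le\delta|s-t|^\gamma\text{ for all }s\ne t\}.
$$

Adding a constant to $\phi$ changes nothing, so $\mathcal B_0(\delta)$ describes the sup-norm ball of radius $\delta/2$.

We compare posteriors by

$$
\mathcal W(\Pi,\Pi')=\inf \mathbb E\|P-P'\|,\qquad \|P-P'\|=\sup_S|P(S)-P'(S)|,
$$

where the infimum is over couplings of $P\sim\Pi$ and $P'\sim\Pi'$. This distance controls the posterior laws of the integrals $Pg$ for all $|g|\le1$ at once.

### 3.2 The posterior given the order

For $1\le m\le N$, put

$$
\Phi(N)=1-\mathbb E_\mu(1-\nu)^N,\qquad w(m,N)=\frac{\mathbb E_\mu[\nu^m(1-\nu)^{N-m}]}{\Phi(N)} .
$$

Let $\sigma$ be the ordering of the blocks by stick index. List the block sizes in this order as $n_1,\dots,n_K$, and let $N_l=n_l+\dots+n_K$.

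**Lemma 1.** *The prior probability of a partition together with an ordering $\sigma$ is $\prod_l w(n_l,N_l)$.*

*Given the data and $\sigma$, the sticks fall into $K$ independent stages, followed by an independent i.i.d. sequence from $\mu$. Stage $l$ begins with a geometric number of unused sticks, with mean $(1-\Phi(N_l))/\Phi(N_l)$. These leave a fraction $Z$ of the remaining mass, where $\mathbb EZ^r=\Phi(N_l)/\Phi(N_l+r)$. The stage ends with the stick of the $l$th block, which is independent of the unused sticks and has law proportional to $\nu^{n_l}(1-\nu)^{N_l-n_l}\mu(d\nu)$.*

*Proof.* Fix the number of unused sticks in each stage. Each unused stick of stage $l$ contributes $(1-\nu)^{N_l}$ to the likelihood, and the used stick contributes $\nu^{n_l}(1-\nu)^{N_l-n_l}$. Integrate the sticks and sum the geometric series over the numbers of unused sticks. ∎

For a stage with $(n_l,N_l)=(m,N)$, write $b(m,N)$ for the mean of the used stick, and $u(N)=1-\Phi(N)/\Phi(N+1)$ for the mean fraction taken by unused sticks. Concavity of $\Phi$ gives $u(N)\le 1/(N+1)$. For the Dirichlet process,

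$$
b_0=\frac{m+1}{N+\alpha+1},\qquad u_0=\frac{\alpha}{(N+\alpha)(N+1)},\qquad
\prod_l w_0(n_l,N_l)=\frac{\alpha^K\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_l\frac{n_l!}{N_l}. \tag{1}
$$

Finally, let $h=w/w_0$. It is a ratio of two averages of $e^\phi$, so $|\log h|\le\delta$ for $\phi\in\mathcal B_0(\delta)$.

## 4 Global Sensitivity of the Exact Posterior

**The worst case over a Hölder ball.** Our first result makes no assumption on the data and uses neither truncation nor linearization.

**Theorem 1.** *Fix $\gamma\in[0,1)$ and $L<\infty$.*

*(i) There is a constant $C=C(\alpha,\gamma,L)$ such that, for all $\delta\le L$, all $\phi\in\mathcal B_\gamma(\delta)$, and every sample of size $n$ with $K$ blocks,*

$$
\mathcal W\big(\Pi_\phi(\cdot\mid x),\Pi_0(\cdot\mid x)\big)\le C\,\delta\, n^{-\gamma}\Big(\frac{K+\log n}{n}\Big)^{(1-\gamma)/2}.
$$

*(ii) Let $\gamma>0$, $\delta\le1$ and $\phi_\gamma(\nu)=\log(1+\delta\nu^\gamma)$, so that $\phi_\gamma\in\mathcal B_\gamma(\delta)$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $\gamma$, such that for $n\ge n_0$,*

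$$
\sup_x\mathcal W\big(\Pi_{\phi_\gamma}(\cdot\mid x),\Pi_0(\cdot\mid x)\big)\ge c\,\delta\,n^{-\gamma}.
$$

*Proof.* Proposition 1 of Appendix A bounds the difference between the two predictive distributions. Appendix B.1 turns that bound into a coupling of the posteriors. Appendix B.2 proves (ii), and shows that the lower bound already holds for the posterior mean of a single probability $P(S)$. ∎

Thus the worst-case sensitivity has exact order $\delta n^{-\gamma}$. The functional form of the stick density can matter more than the concentration parameter by a polynomial factor in $n$.

**Bounded perturbations need not wash out.** On the sup-norm ball, Theorem 1 gives the bound $C\delta\sqrt{(K+\log n)/n}$, which does not vanish when $K$ is proportional to $n$. The next result says exactly when the sensitivity persists. Recall that $F$ is *regularly varying at zero with index $\lambda$* if it is positive on $(0,1)$ and $F(st)/F(t)\to s^\lambda$ as $t\downarrow0$ for each $s>0$. We write $F\in RV_\lambda$.

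**Theorem 2.** *For bounded $\phi$,*

$$
\lim_{n\to\infty}\sup_x\mathcal W\big(\Pi_\phi(\cdot\mid x),\Pi_0(\cdot\mid x)\big)=0\quad\Longleftrightarrow\quad F\in RV_1 .
$$

*Proof.* Sufficiency uses Proposition 1, and necessity uses Theorem 3 below. See Appendix B.4. ∎

**Example 1.** Take $\phi(\nu)=\delta\sin(\log\nu)$ with any $\delta>0$. Then $F(t)/t$ is asymptotic to a nonconstant periodic function of $\log t$, so $F\notin RV_1$. The sup norm is therefore strong enough to make the variational optimum differentiable, but too weak to make the exact posterior uniformly robust in large samples.

## 5 The Bernstein–von Mises Theorem

Now let the data be i.i.d. from a distribution $P_*$, and let $\mathbb G_{P_*}$ be the $P_*$-Brownian bridge. We say that the *BvM theorem holds at $P_*$* if

$$
\sqrt n\,(P-\mathbb P_n)\mid x\ \rightsquigarrow\ \mathbb G_{P_*}\quad\text{in }\ell^\infty(\mathcal G),\text{ in probability},
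$$

for every countable, uniformly bounded $P_*$-Donsker class $\mathcal G$. This is the property that justifies credible intervals for bounded functionals $Pg$ and credible bands for the distribution function.

**Atomless distributions.** Here we allow every stick distribution. It need not have a density or full support.

**Theorem 3.** *Let $\mu$ be any probability measure on $(0,1)$, and let $P_*\neq H$ be atomless.*

*(i) The BvM theorem holds at $P_*$ if and only if $F\in RV_1$.*

*(ii) If $F\in RV_\lambda$ with $\lambda>1/2$, then in the same sense*

$$
\sqrt n\,(P-\mathbb P_n)\mid x\rightsquigarrow\sqrt{\kappa_\lambda}\;\mathbb G_{P_*},\qquad \kappa_\lambda=1+\frac{\lambda(\lambda-1)}{2\lambda+1}.
$$

*Proof.* See Appendix B.3. The posterior is essentially an exchangeably weighted bootstrap, which gives (ii). For necessity, a correct variance at all sample sizes forces each scaling limit of a transform of $\mu$ to solve a linear differential equation. The absence of bias then selects a single solution. ∎

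**Example 2.** Beta sticks with first parameter $\lambda$ have index $\lambda$, so they satisfy the theorem only for $\lambda=1$. Credible intervals are asymptotically too short for $1/2<\lambda<1$ and too long for $\lambda>1$. Probit-normal sticks with normal variance $s^2$ have index $s^{-2}$, so they satisfy it only for $s=1$. Logit-normal sticks never satisfy it, because their $F$ vanishes faster than every power.

**Discrete distributions.** Every Hölder perturbation has $F\in RV_1$, and so behaves correctly at atomless distributions. Discrete distributions demand more, even though the prior lives on discrete measures.

**Theorem 4.** *(i) Let $\phi\in\mathcal B_\gamma(\delta)$ for some $\delta<\infty$. If $\gamma\ge1/2$, the BvM theorem holds at every discrete $P_*$. If $\gamma>1/2$, it holds at every $P_*$.*

*(ii) Let $0<\gamma<1/2$ and $0<\delta\le1$. There is a discrete $P_*$ on $\mathbb R$ such that, along a subsequence and in probability,*

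$$
\Pi_{\phi_\gamma}\Big(\sup_t\big|P(-\infty,t]-P_*(-\infty,t]\big|\le \frac{n^{-\gamma}}{(\log n)^{3}}\ \Big|\ x\Big)\to0 .
$$

*In particular, the BvM theorem fails at $P_*$.*

*Proof.* For discrete $P_*$ we have $K/n\to0$ almost surely. In both cases of (i), Theorem 1 therefore couples the posterior with that of the Dirichlet process at expected distance $o(n^{-1/2})$. The latter satisfies the BvM theorem at every $P_*$ (Lo, 1983; Ghosal and van der Vaart, 2017, Section 12.2). Part (ii) is proved in Appendix B.5. ∎

## 6 Mixture Models

In a mixture model the $x_i$ are latent, and we observe independent $y_i\sim p(\cdot\mid x_i)$. A perturbation can change both the clustering and the law of $P$ given the clustering. Theorem 1 bounds the second effect for every kernel. Define

$$
\tilde\Pi_\phi(\cdot\mid y)=\int\Pi_0(\cdot\mid x)\,\Pi_\phi(dx\mid y),
$$

which draws the latent variables from the perturbed posterior and then uses the conjugate Dirichlet update.

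**Corollary 1.** *Under the conditions of Theorem 1(i), let $\bar K$ be the posterior mean number of clusters under a Dirichlet process with concentration $\alpha e^{2\delta}$. For every kernel and every $y$ with positive, finite marginal likelihood,*

$$
\mathcal W\big(\Pi_\phi(\cdot\mid y),\tilde\Pi_\phi(\cdot\mid y)\big)\le C\delta\, n^{-\gamma}\Big(\frac{\bar K+\log n}{n}\Big)^{(1-\gamma)/2}.
$$

*Proof.* By Theorem 1 and Jensen's inequality, it suffices to show that $\mathbb E_\phi[K\mid y]\le3\bar K$. The function $\Psi(s)=\log\mathbb E_0[e^{sK}\mid y]$ is convex, and $\Psi'(2\delta)=\bar K$ by (1). The two prior probabilities of a partition have ratio in $[e^{-\delta K},e^{\delta K}]$. Hence

$$
\delta\,\mathbb E_\phi[K\mid y]\le\log\mathbb E_\phi[e^{\delta K}\mid y]\le\Psi(2\delta)-\Psi(-\delta)\le3\delta\bar K.\qquad∎
$$

## 7 Conclusion

The large-sample guarantees of the Dirichlet process do not require conjugacy. At atomless distributions they require exactly that $F$ vary regularly at zero with index one. At discrete distributions they survive every perturbation with Hölder exponent $1/2$, and no smaller exponent suffices. The choice of norm in a sensitivity analysis thus determines the rate at which the worst case disappears, and whether it disappears at all.

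Some questions remain. We have not settled the BvM theorem at $\gamma=1/2$ when $P_*$ has both a discrete and an atomless part. We have not shown that the dependence on $K$ in Theorem 1 is optimal when $K\ll n$. For mixtures, Corollary 1 reduces the sensitivity of $P$ to that of the clustering, which depends on the kernel and must be assessed separately.

# Appendices

## A A General Comparison of Predictive Distributions

Write $\theta=(1+\gamma)/2$, so that $1-\theta=\theta-\gamma=(1-\gamma)/2$. In this appendix and in B.1 and B.2, the constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha,\gamma,L$. The predictive distribution is

$$
p_\phi(x)=\sum_B\mathbb E_\phi[W_B]\,\delta_{x_B}+\Big(1-\sum_B\mathbb E_\phi[W_B]\Big)H,
$$

where $x_B$ is the value of block $B$ and expectations are under the posterior.

**Proposition 1.** *Let $\phi\in\mathcal B_0(L)$ and $\gamma\in[0,1)$. Suppose that there are numbers $\bar h>0$ and $\delta>0$, not necessarily small, such that for all $1\le m\le N\le n$,*

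$$
\Big|\log\frac{h(m,N)}{\bar h}\Big|+N|b(m,N)-b_0(m,N)|+N|u(N)-u_0(N)|\le\delta\, m^\theta N^{-\gamma}. \tag{2}
$$

*Then $\|p_\phi(x)-p_0(x)\|\lesssim \Theta/n$ for every sample of size $n$, where $\Theta=\delta(nK)^{1-\theta}$.*

*Proof.* For any decreasing $f$ we have $\sum_ln_lf(N_l)\le\sum_{j\le n}f(j)$. Since $\gamma<\theta$, Hölder's inequality gives, for every ordering,

$$
\delta\sum_l n_l^\theta N_l^{-\gamma}\log\frac{en}{N_l}\le\delta K^{1-\theta}\Big(\sum_{j\le n}j^{-\gamma/\theta}\log^{1/\theta}\frac{en}{j}\Big)^{\theta}\lesssim\Theta. \tag{3}
$$

Define

$$
U_l=\prod_{i\le l}\frac{N_i}{N_i+1},\qquad t_l=\sum_{i\le l}\frac1{N_i}\ge1-U_l,\qquad \omega_l=\min(1,\delta n_l^\theta N_l^{-\gamma}).
$$

We attach these quantities, and $N_l$, to a block through its position.

**Step 1: a fixed ordering.** Given $\sigma$, a new observation that reaches stage $l$ stops at an unused stick with probability $u(N_l)$. If it does not, it joins the $l$th block with probability $b(n_l,N_l)$.

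By (1), under the Dirichlet process it reaches stage $l$ with probability $U_{l-1}(N_l+\alpha)/(n+\alpha)\lesssim N_l/n$. It joins the $l$th block with probability $(n_l+1)U_l/(n+\alpha)$. Couple the two procedures until they first disagree. By (2) and (3),

$$
\sum_B\Big|\mathbb E_\phi[W_B\mid\sigma]-\frac{(|B|+1)U_B}{n+\alpha}\Big|\lesssim\frac{\Theta}{n}.
$$

Since $\mathbb E_0W_B=|B|/(n+\alpha)$, it remains to show that

$$
\sum_B\big|\,|B|-(|B|+1)\mathbb E_\phi U_B\big|\lesssim\Theta. \tag{4}
$$

**Step 2: summation by parts in the position of one block.** Fix a block $B$ of size $m$. Condition on the relative order of the other blocks, with sizes $m_1,\dots,m_{K-1}$, and put $M_p=n-\sum_{l<p}m_l$. Let $q_p$ be the conditional probability that $B$ is in position $p$. In that position, $B$ has $U_p=\prod_{l\le p}M_l/(M_l+1)$ and $\omega_p=1-\chi_p$, where $\chi_p=(1-\delta m^\theta M_p^{-\gamma})_+$.

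Lemma 1 and (1) give

$$
q_{p+1}M_{p+1}=q_p(M_p-m)e^{\Delta_p},\qquad
e^{\Delta_p}=\frac{h(m_p,M_p)\,h(m,M_p-m_p)}{h(m_p,M_p-m)\,h(m,M_p)} .
$$

From $(M_p+1)U_p=M_pU_{p-1}$ we also have

$$
m-(m+1)U_p=M_p(1-U_{p-1})-(M_p-m)(1-U_p).
$$

Because $U_0=1$ and $M_K=m$, summation by parts yields

$$
\sum_pq_p\chi_p\big[m-(m+1)U_p\big]=\sum_{p<K}q_p(1-U_p)(M_p-m)\big(e^{\Delta_p}\chi_{p+1}-\chi_p\big). \tag{5}
$$

We claim that

$$
M_p\big|e^{\Delta_p}\chi_{p+1}-\chi_p\big|\lesssim\omega_pn_p+\omega_{p+1}n_{p+1}, \tag{6}
$$

where the right side refers to the full ordering with $B$ in position $p$. In that ordering $n_p=m$ and $n_{p+1}=m_p$. If $\chi_p=0$, then $\chi_{p+1}=0$ and there is nothing to prove. Otherwise write $M=M_p$, so that $\omega_p=\delta m^\theta M^{-\gamma}$. Note that $|\Delta_p|\le4L$.

Suppose first that $m,m_p\le M/4$. We have

$$
\frac{h(j,N+1)}{h(j,N)}=\frac{(1-b(j,N))(1-u(N))}{(1-b_0(j,N))(1-u_0(N))},
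$$

and for $j\le N/2$ all four factors are bounded below. By (2), the logarithm of this ratio is then $O(\delta j^\theta N^{-1-\gamma})$. Therefore

$$
M|\Delta_p|\lesssim\delta\,(m\,m_p^\theta+m_p\,m^\theta)M^{-\gamma}\lesssim\omega_p\max(m,m_p),\qquad M|\chi_p-\chi_{p+1}|\lesssim\omega_pm_p .
$$

If $m_p>m$, then $\omega_p\le\omega_{p+1}$. So (6) holds whichever block is larger.

Suppose instead that one of the two blocks has size above $M/4$. By (2), both $|\Delta_p|$ and $|\chi_p-\chi_{p+1}|$ are $O(\min(1,\delta M^{\theta-\gamma}))$. The large block has $\omega\ge\frac14\min(1,\delta M^{\theta-\gamma})$, so (6) holds again.

The terms omitted from the left side of (5) satisfy $(1-\chi_p)|m-(m+1)U_p|\le\omega_p(1+2mt_p)$. Use $1-U_p\le t_p\le t_{p+1}$ in (5), remove the conditioning, and sum over $B$. The left side of (4) is then at most a constant times

$$
\mathbb E_\phi\sum_l\omega_l(1+n_lt_l).
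$$

By (3), $\sum_l\omega_l\lesssim\Theta$. It remains to bound $\mathbb E_\phi\sum_l\omega_ln_lt_l$.

**Step 3: change of measure.** By (1), the Dirichlet ordering can be generated by sorting independent exponential times $T_B$ with rates $|B|$. Given the ordering, the $l$th time has mean $t_l$. Give the times the same conditional law under $\phi$, and put $V_B=|B|T_B$. Then

$$
\mathbb E_\phi\sum_l\omega_ln_lt_l=\mathbb E_\phi\sum_B\omega_BV_B .
$$

Under the Dirichlet process the $V_B$ are i.i.d. standard exponential. Their law under $\phi$ has relative density proportional to $\prod_l h(n_l,N_l)/\bar h$. By (2) and (3), this density is at most $e^{C\Theta}$.

Blocks with $V_B\le2\log(n/N_B)$ contribute $O(\Theta)$ to $\sum_B\omega_BV_B$, by (3). Every other block satisfies

$$
\omega_BV_B\le\xi_B:=V_B\min\big(1,\delta|B|^\theta n^{-\gamma}e^{V_B/2}\big).
$$

Under the Dirichlet process the $\xi_B$ are independent, and

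$$
\mathbb E_0e^{\xi_B/4}-1\le\tfrac14\delta|B|^\theta n^{-\gamma}\,\mathbb E_0[V_Be^{3V_B/4}]=4\delta|B|^\theta n^{-\gamma}.
$$

Since $\delta n^{-\gamma}\sum_B|B|^\theta\le\Theta$, Jensen's inequality gives

$$
\tfrac14\mathbb E_\phi\sum_B\xi_B\le\log\mathbb E_\phi e^{\sum_B\xi_B/4}\le C\Theta+4\Theta .
$$

This proves (4). ∎

## B Detailed Proofs

### B.1 Proof of Theorem 1(i)

We first verify (2) with $C\delta$ in place of $\delta$. Let $Y\sim\mathrm{Beta}(m+1,\alpha+N-m)$, so that $\mathbb EY\lesssim m/N$ and $\operatorname{Var}Y\lesssim m/N^2$. Normalize $\phi$ so that $e^\phi$ has mean one under $\mathrm{Beta}(1,\alpha)$. Then

$$
h(m,N)=\mathbb E\big[e^{\phi(Y)}\big]\,\psi(N),\qquad \psi=\Phi_0/\Phi .
$$

Since $e^\phi=1+O(\delta)$, we have $\Phi(N)-\Phi_0(N)=O(\delta/N)$. Since $u(N)=\mathbb E_\mu[\nu(1-\nu)^N]/\Phi(N+1)$, we have $u/u_0=1+O(\delta)$. Consequently

$$
\log\psi(N)=O(\delta/N),\qquad |u-u_0|+\Big|\log\frac{\psi(N+1)}{\psi(N)}\Big|=O(\delta/N^2). \tag{7}
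$$

Take $\bar h=e^{\phi(0+)}$ if $\gamma>0$, and $\bar h=1$ if $\gamma=0$. Then $|\log(h/\bar h)|\lesssim\delta(m/N)^\gamma$. Finally,

$$
|b-b_0|=\frac{|\operatorname{Cov}(Y,e^{\phi(Y)})|}{\mathbb Ee^{\phi(Y)}}\lesssim\delta\,\mathbb E|Y-\mathbb EY|^{1+\gamma}\lesssim\delta\, m^\theta N^{-1-\gamma}.
$$

So Proposition 1 applies at every sample size.

Now extend the sample in two ways, using the predictive rules $p_\phi$ and $p_0$, with a maximal coupling at each step. Let $\mathbb P_N$ and $\mathbb P'_N$ be the empirical measures, and put $d_N=\mathbb E\|\mathbb P_N-\mathbb P'_N\|$. Let $\varepsilon_N$ be the mean of $\|p_\phi-p_0\|$ evaluated at the first sequence at time $N$.

The Dirichlet predictive distributions of two samples differ by at most the distance between their empirical measures. So the next two draws differ with probability at most $d_N+\varepsilon_N$. Hence

$$
d_n=0,\qquad d_{N+1}\le d_N+\frac{\varepsilon_N}{N+1}. \tag{8}
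$$

Each continuation is conditionally i.i.d. from a discrete measure with the corresponding posterior law. Its empirical measure converges to that measure in total variation, almost surely. Thus $\mathcal W\le\sum_{N\ge n}\varepsilon_N/(N+1)$.

Let $K_N$ be the number of blocks of the first sequence at time $N$. By Lemma 1, the $K$ stages contain $O(\sum_l1/N_l)=O(\log en)$ unused sticks on average. The later sticks have geometrically decreasing mean weights, so $N$ draws hit $O(\log eN)$ of them on average. Therefore $\mathbb EK_N\lesssim K+\log N$. Proposition 1 and Jensen's inequality give $\varepsilon_N\lesssim\delta N^{-\theta}(K+\log N)^{1-\theta}$. Summing over $N\ge n$ completes the proof. ∎

### B.2 Proof of Theorem 1(ii)

In this subsection $\phi=\phi_\gamma$, with $0<\gamma<1$ and $0<\delta\le1$. The following lemma shows that a block surrounded by singletons receives too much weight.

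**Lemma 2.** *There are $\eta\in(0,1/4)$, $c>0$, $m_*\ge2$ and $n_0$, depending only on $\alpha$ and $\gamma$, with the following property. Suppose that $n\ge n_0$ and that at most $\eta n$ observations lie in non-singleton blocks. Let $B$ be a block of size $m$, and suppose that either*

*(a) $(\log n)^2\le m\le(\log n)^3$, or*

*(b) $m=m_*$ and no block is larger.*

*Then*

$$
\frac{m+c\,\delta(m/n)^\gamma}{n+\alpha}\le\mathbb E_\phi W_B\le\frac{2m}n .
$$

*Proof.* Condition on the relative order $\tau$ of the other blocks, with sizes $m_1,\dots,m_{K-1}$. Put $r_p=\sum_{l\ge p}m_l$. If $B$ is given size $s$, its position under the Dirichlet process has law

$$
Q_s(p)=\frac{s}{r_p+s}\prod_{l<p}\frac{r_l}{r_l+s}.
$$

Up to a constant factor, $h(j,N)$ equals $\tilde h(j,N)=(1+\delta G(j)e(N))\psi(N)$, where

$$
G(j)=\frac{\Gamma(j+1+\gamma)}{\Gamma(j+1)}\asymp j^\gamma,\qquad e(N)=\frac{\Gamma(N+\alpha+1)}{\Gamma(N+\alpha+1+\gamma)}=N^{-\gamma}(1+O(1/N)).
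$$

Under $\phi$, the position therefore has law $Q_s(p)e^{D_s(p)}/\Lambda_s$, where $\Lambda_s$ is the normalizer and

$$
D_s(p)=\log\tilde h(s,r_p+s)+\sum_{l<p}\log\frac{\tilde h(m_l,r_l+s)}{\tilde h(m_l,r_l)} .
$$

The mean of $W_B$ given $\tau$ is the probability that one more observation joins $B$. By Lemma 1 and (1),

$$
\mathbb E_\phi[W_B\mid\tau]=\frac m{n+\alpha}\cdot\frac{\Lambda_{m+1}}{\Lambda_m}. \tag{9}
$$

**Bounds valid in every position.** Let

$$
d(j,N)=\log\frac{1+\delta G(j)e(N)}{1+\delta G(j)e(N+1)} .
$$

Since $e(N)-e(N+1)=\gamma e(N)/(N+\alpha+1+\gamma)$, we have $0\le d(j,N)\lesssim\delta j^\gamma N^{-1-\gamma}$. Also $d(j,N+i)=d(j,N)(1+O(i/N))$ for $i\le N$. Combining these facts with (7) gives, for every $s\ge1$ and every configuration,

$$
|D_s(p)|\lesssim\delta s(r_p+1)^{-\gamma},\qquad D_s(p)\le C+C\sum_{j\ge1}\min\Big(\frac1j,\frac s{j^2}\Big)\lesssim\log(2s). \tag{10}
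$$

For the first bound we used $\sum_{l<p}m_lr_l^{-1-\gamma}\le\sum_{j>r_p}j^{-1-\gamma}$. From now on $s\in\{m,m+1\}$, so that $|e^{D_s(p)}-1|\lesssim\delta m^C(r_p+1)^{-\gamma}$.

**Late positions.** Call $p$ *late* if $r_p<(1-2\eta)n$. The first position is not late. To reach a late position, $B$ must pass at least $\eta n$ singletons, and at each one its stopping probability under $Q_s$ is at least $m/n$. Thus $Q_s(\text{late})\le e^{-\eta m}$. We claim that

$$
\mathbb E_{Q_s}\big[|e^{D_s}-1|;\text{ late}\big]\lesssim\delta n^{-\gamma}m^Ce^{-c\eta m}. \tag{11}
$$

In case (a) this is immediate for large $n$. In case (b) we have $r_l\le r_{l+1}+m$, and telescoping gives $Q_s(r_p\le r)\le(r+m)/n$. So $(r_p+m)/n$ stochastically dominates a uniform variable, and

$$
\mathbb E_{Q_s}[(r_p+m)^{-\gamma};\text{ late}]\lesssim n^{-\gamma}Q_s(\text{late})^{1-\gamma}.
$$

This implies (11).

**The other positions.** Put $\Xi_p=\sum_{l<p}d(m_l,r_l)$. If $p$ is not late, then $\Xi_p\lesssim\delta n^{-1-\gamma}\sum_{l<p}m_l^\gamma\lesssim\delta n^{-\gamma}$. Taylor expansion and (7) give

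$$
e^{D_s(p)}=1+\delta G(s)r_p^{-\gamma}-s\,\Xi_p+O\big(\delta m^2(n^{-2\gamma}+n^{-1})\big).
$$

Let $\bar p$ be the minimum of $p$ and the last position that is not late. With (11), we obtain

$$
\Lambda_s=1+\mathbb E_{Q_s}\big[\delta G(s)r_{\bar p}^{-\gamma}-s\,\Xi_{\bar p}\big]+O(\delta n^{-\gamma}m^Ce^{-c\eta m})+o(\delta n^{-\gamma}/m), \tag{12}
$$

uniformly in $\tau$ and $\delta$. In particular $\Lambda_s=1+o(1)$, which with (9) proves the upper bound.

The stopping probabilities of $Q_{m+1}$ exceed those of $Q_m$ by a factor between $1$ and $1+1/m$. So $Q_{m+1}$ is stochastically smaller than $Q_m$, and their total variation distance is at most $1/(m+1)$. The difference of the expectations in (12) splits into three parts.

- Since $G(m+1)-G(m)=\gamma G(m)/(m+1)$, changing $G$ contributes at least $c\delta m^{\gamma-1}n^{-\gamma}$.
- Since $r_{\bar p}^{-\gamma}$ has oscillation $O(\eta n^{-\gamma})$, changing its law contributes $O(\eta\delta m^{\gamma-1}n^{-\gamma})$.
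- Since $\Xi_{\bar p}$ is nondecreasing in $p$, the remaining part is at least $-\mathbb E_{Q_m}\Xi_{\bar p}$.

To bound the last quantity, assume $\eta m\ge1$ and use

$$
m_l^\gamma\le(\eta m)^\gamma+(\eta m)^{\gamma-1}m_l\mathbf 1\{m_l\ge2\},\qquad \mathbb E_{Q_m}p\le n/m .
$$

This gives $\mathbb E_{Q_m}\Xi_{\bar p}\lesssim\eta^\gamma\delta m^{\gamma-1}n^{-\gamma}$. Altogether,

$$
\Lambda_{m+1}-\Lambda_m\ge\delta m^{\gamma-1}n^{-\gamma}\big(c-C\eta^\gamma-Cm^Ce^{-c\eta m}-o(1)\big).
$$

Choose $\eta$ small, then $m_*$ large, then $n_0$ large. The lower bound follows from (9). ∎

To prove Theorem 1(ii), take $\lfloor\eta n/m_*\rfloor$ blocks of size $m_*$, and let all other observations be singletons. If $S$ is the set of values of those blocks, Lemma 2(b) gives

$$
\mathcal W\ge\mathbb E_\phi P(S)-\mathbb E_0P(S)\gtrsim\delta n^{-\gamma}.\qquad∎
$$

### B.3 Proof of Theorem 3

Constants may now depend on $\mu$. We use two standard results.

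*The exchangeable bootstrap* (Præstgaard and Wellner, 1993; van der Vaart and Wellner, 1996, Theorem 3.6.13). Let $v_{n1},\dots,v_{nn}$ be nonnegative, exchangeable and independent of the data, with average $\bar v_n$ and uniformly bounded third moments. If $n^{-1}\sum_i(v_{ni}-\bar v_n)^2\to\kappa>0$ in probability, then $n^{-1/2}\sum_i(v_{ni}-\bar v_n)\delta_{x_i}$ converges conditionally to $\sqrt\kappa\,\mathbb G_{P_*}$ in the sense of Section 5.

*Karamata's theorems* (Bingham, Goldie and Teugels, 1987, Sections 1.5–1.7). For $\lambda>0$, the distribution function of a finite measure is in $RV_\lambda$ if and only if its Laplace transform varies regularly at infinity with index $-\lambda$. If $F\in RV_\lambda$, then for each fixed $m\ge1$,

$$
\mathbb E_\mu[\nu^m(1-\nu)^{N-m}]\sim\lambda\Gamma(\lambda+m)N^{-m}F(1/N). \tag{13}
$$

**The posterior for distinct observations.** The observations are almost surely distinct, so their ordering is uniform. Index the stages by the remaining count $j=n,\dots,1$. Let $Y_j$ be the used stick and $Z_j$ the fraction left by the unused sticks. Their laws do not depend on $n$. Put

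$$
R_{n,j}=\prod_{i=j+1}^nZ_i(1-Y_i),\quad W_{n,j}=R_{n,j}Z_jY_j,\quad a(j)=\mathbb E_\mu[\nu(1-\nu)^{j-1}],\quad\rho(j)=j\,\mathbb EY_j .
$$

The weights of the observations are a uniform permutation of the $W_{n,j}$. We have $\mathbb E(1-Y_j)^r=a(j+r)/a(j)$, and $\mathbb EY_j$ is nonincreasing because $a$ is log-convex. Also $u(j)=a(j+1)/\Phi(j+1)$ is summable. By Lemma 1, the mean unobserved mass is

$$
\mathbb E\Big[1-\sum_jW_{n,j}\Big]=\frac{(n+1)a(n+1)}{\Phi(n+1)}. \tag{14}
$$

**Lemma 3.** *Suppose that $\rho$ is bounded. Then all moments of $jY_j$ are bounded in $j$. Every sequence $n\to\infty$ has a subsequence along which $a(nv)/a(n)\to A(v)$ for $v>0$, where $A$ is smooth and positive, and $\rho(\lfloor nv\rfloor)\to-vA'(v)/A(v)$.*

*Along this subsequence, let $k=\lfloor n\epsilon\rfloor$ and $N=\lfloor nv\rfloor$ with $0<\epsilon<v$. Then, in probability, $R_{N,j}A(j/n)/A(v)\to1$ uniformly over $k\le j\le N$, and*

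$$
\sqrt n\max_{k<j\le N}W_{N,j}\to0,\qquad n\sum_{k<j\le N}W_{N,j}^2\to A(v)^2\int_\epsilon^v\frac{A''}{A^3}.
$$

*Proof.* Since $a(j+1)/a(j)=1-\rho(j)/j$, we have $a(\lceil j/2\rceil)\lesssim a(j)$. The moment bounds follow from $\nu^r(1-\nu)^{\lfloor j/2\rfloor}\le C_rj^{-r}$.

The functions $z\mapsto a(nz)/a(n)$ are eventually analytic and uniformly bounded on each compact subset of $\{\Re z>0\}$. They are bounded below on compact subsets of $(0,\infty)$. By Montel's theorem a subsequence converges locally uniformly, together with all derivatives. Uniformly over $k\le j\le N$, therefore,

$$
n\,\mathbb EY_j=-\frac{A'}{A}(j/n)+o(1),\qquad n^2\,\mathbb EY_j^2=\frac{A''}{A}(j/n)+o(1).
$$

Over this range, $\sum(1-Z_j)$ and $\sum Y_j^2$ tend to zero in mean, and $\sum Y_j$ has variance $O(1/n)$. Kolmogorov's inequality gives the claim for $R_{N,j}$. The last two claims follow from independence and $\mathbb EY_j^4=O(n^{-4})$. ∎

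**Part (ii), and sufficiency in (i).** By (13), $\rho(j)\to1+\lambda$ and $A(v)=v^{-1-\lambda}$. Potter's bounds give $a(n)/a(j)\lesssim j/n$ for $j\le n$. Hence

$$
\mathbb ER_{n,j}^3\le\prod_{r=1}^3\frac{a(n+r)}{a(j+r)}\lesssim(j/n)^3,\qquad\sup_{j\le n}\mathbb E(nW_{n,j})^3\lesssim1. \tag{15}
$$

The terms with $j\le\epsilon n$ thus contribute $O(\epsilon)$ to the mean of $n\sum_jW_{n,j}^2$. Apply Lemma 3 with $v=1$ and let $\epsilon\to0$. In probability,

$$
n\sum_jW_{n,j}^2\to\frac{(\lambda+1)(\lambda+2)}{2\lambda+1}=1+\kappa_\lambda .
$$

By (13) and (14), the mean unobserved mass is $o(n^{-1/2})$ when $\lambda>1/2$. The bootstrap theorem, applied to the permuted weights $nW_{n,j}$, proves (ii). Since $\kappa_1=1$, it also proves sufficiency.

**Necessity in (i).** Since $P_*\ne H$ is atomless, there is an indicator $g$ with $P_*g\ne Hg$ and $s^2=\operatorname{Var}_{P_*}g>0$. Let $X_n=Pg-P_*g$, where both the data and the posterior draw are random. The BvM theorem and the central limit theorem imply

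$$
\sqrt nX_n\rightsquigarrow\mathcal N(0,2s^2). \tag{16}
$$

By Lemma 1, for $k<N$ we may write

$$
X_N=R_{N,k}X_k+\sum_{k<j\le N}W_{N,j}\xi_j+\sum_{k<j\le N}R_{N,j}\zeta_j. \tag{17}
$$

Here the $\xi_j$ are i.i.d. copies of $g(x_1)-P_*g$, independent of the sticks. The variable $\zeta_j$ is the contribution of the unused sticks of stage $j$, so $|\zeta_j|\le1-Z_j$ and $\mathbb E\zeta_j=u(j)(Hg-P_*g)$. The variable $X_k$ is independent of all stages $j>k$.

*Step 1: $\rho$ is bounded.* Suppose that $\rho(n)\to\infty$ along a subsequence, and let $k=n-\lceil n/\sqrt{\rho(n)}\rceil$. Since $\mathbb EY_j\ge\rho(n)/n$ for $j\le n$, we have $\mathbb ER_{n,k}\le e^{-\sqrt{\rho(n)}}$. Also $\sum_{j>k}u(j)\to0$. So $o(n)$ observations carry all but $o_P(1)$ of the mass, and $n\sum_jW_{n,j}^2\to\infty$ in probability.

Let $\xi_j'$ be independent copies of the $\xi_j$. By the Paley–Zygmund inequality, applied given the weights, $\sqrt n\sum_jW_{n,j}(\xi_j-\xi'_j)$ is not tight. It is a difference of two copies of $\sqrt nX_n$, which contradicts (16).

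*Step 2: the scaling limits.* Take a subsequence, $k$ and $N$ as in Lemma 3. By Lemma 1,

$$
\mathbb E(1-Z_j)^2=u(j)-u(j+1)+u(j)u(j+1)\le u(j)\big(\mathbb EY_{j+1}+2u(j+1)\big)\lesssim u(j)/j .
$$

The variables $R_{N,j}(\zeta_j-\mathbb E\zeta_j)$ are martingale differences as $j$ decreases, so their sum over $k<j\le N$ has variance $o(1/n)$. By Lemma 3, $\sqrt n$ times the last term of (17) therefore equals $(1+o_P(1))\tau_n+o_P(1)$, where $\tau_n$ is deterministic and $|\tau_n|\asymp n^{3/2}a(n)$.

By (16), Lemma 3 and the Lindeberg theorem, $\sqrt n$ times the sum of the first two terms of (17) has a centered normal limit. So does $\sqrt nX_N$. It follows that $\tau_n\to0$ and that the two limiting variances agree. Since the original sequence was arbitrary,

$$
n^{3/2}a(n)\to0. \tag{18}
$$

Equality of the variances says that every limit $A$ satisfies

$$
\frac2{vA(v)^2}=\frac2{\epsilon A(\epsilon)^2}+\int_\epsilon^v\frac{A''}{A^3}.
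$$

Differentiating in $v$ gives $v^2A''+4vA'+2A=0$. Since $A>0$ and $A(1)=1$, there is $c\in[0,1]$ with

$$
A(v)=\frac cv+\frac{1-c}{v^2},\qquad-\frac{vA'(v)}{A(v)}=1+\frac{1-c}{cv+1-c}.
$$

In particular, $\rho(n)\to2-c$ along the subsequence.

*Step 3: $c=0$ for every limit.* Otherwise there is $\varepsilon\in(0,1/2)$ such that $\rho(n)\le2-\varepsilon$ for infinitely many $n$. Choose an integer $V$ with $1/(\varepsilon V)<1/2$ and $\varepsilon/V>V^{-3/2}$. Every limit with $c\ge\varepsilon$ has $-VA'(V)/A(V)<3/2$ and $A(V)>V^{-3/2}$. By the subsequence property, for all large $n$,

$$
\rho(n)\le2-\varepsilon\quad\Longrightarrow\quad\rho(Vn)\le2-\varepsilon\ \text{ and }\ a(Vn)\ge V^{-3/2}a(n).
$$

Iterating this implication contradicts (18).

Thus $a$ varies regularly with index $-2$. It is a Laplace transform in the variable $-\log(1-\nu)\sim\nu$, so $M(t)=\int_{(0,t]}\nu\,\mu(d\nu)$ is in $RV_2$. Finally,

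$$
F(t)=\frac{M(t)}t+\int_0^t\frac{M(r)}{r^2}\,dr\sim\frac{2M(t)}t,
$$

and so $F\in RV_1$. ∎

### B.4 Proof of Theorem 2

**Sufficiency.** Suppose $F\in RV_1$ and fix $\varepsilon>0$. We verify (2) for large $n$ with $\gamma=1/2$, $\delta=\varepsilon\sqrt n$ and $\bar h=nF(1/n)/\alpha$.

Since $\phi$ is bounded, the estimates of B.1 with exponent zero bound the left side of (2) by $C\sqrt m$. The right side is $\varepsilon m^{3/4}(n/N)^{1/2}$. We therefore need only consider $m\le(C/\varepsilon)^4$ and $N\ge(\varepsilon/C)^2n$. In this range, (13) gives $h(m,N)/\bar h\to1$ and $Nb(m,N)\to m+1$ uniformly. So the left side tends to zero, and (2) holds.

Proposition 1 now shows that $\sup_x\|p_\phi(x)-p_0(x)\|\to0$. By (8), $d_{Rn}\to0$ uniformly in $x$ for each fixed integer $R\ge2$.

Under either posterior, the $K\le n$ observed atoms carry all but $o(1)$ of the expected mass. Given $P$, the $(R-1)n$ new draws are i.i.d., and $\sum_B\sqrt{W_B}\le\sqrt n$. Hence $\mathbb E\|\mathbb P_{Rn}-P\|\lesssim R^{-1/2}+o(1)$. Let $n\to\infty$ and then $R\to\infty$.

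**Necessity.** Take distinct observations. Let $v_i$ and $v_i^0$ be $n$ times their weights under the two posteriors. If $\mathcal W\to0$, there is a coupling with $n^{-1}\sum_i\mathbb E|v_i-v_i^0|\to0$.

For bounded $\phi$, we have $a(j)\asymp j^{-2}$ and $\rho$ is bounded, so (15) holds. By the Cauchy–Schwarz inequality, $n^{-1}\sum_i\mathbb E(v_i-v_i^0)^2\to0$. The empirical variance of the $v_i$ therefore tends to one, as that of the $v_i^0$ does. The mean unobserved mass is $O(1/n)$ by (14). The bootstrap theorem gives the BvM theorem at every atomless $P_*$, and Theorem 3 gives $F\in RV_1$. ∎

### B.5 Proof of Theorem 4(ii)

**The construction.** Take $\eta$ from Lemma 2. For a rapidly increasing sequence $n^{(i)}$, let $P_*=\sum_{i\ge1}2^{-i}P^{(i)}$, where $P^{(i)}$ is defined as follows. Writing $n=n^{(i)}$, it spreads mass $\eta/4$ evenly over $\lfloor2^{-i}\eta n/(8\log^2n)\rfloor$ points of $I_i=(i,i+\frac12)$. It spreads its remaining mass evenly over $n^3$ points of $(i+\frac12,i+1)$. Thus

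$$
P_*(I_i)=\tfrac\eta8\,P_*(i,\infty). \tag{19}
$$

We choose the $n^{(i)}$ in turn, requiring all atoms of later components to have probability at most $(n^{(i)})^{-3}$. It therefore suffices to fix $i$ and the earlier components, and to prove that the posterior probability in the theorem tends to zero as $n=n^{(i)}\to\infty$, uniformly in the later choices. Constants may now depend on $\delta$, $i$ and the earlier components.

With probability tending to one:

- each of the finitely many atoms to the left of $i$ is observed at least $cn$ times;
- each atom in $I_i$ is observed between $\frac32\log^2n$ and $3\log^2n$ times;
- all other observations are distinct.

**Removing the large blocks.** A block of size $m\ge cn$ has $Q_m(1)\ge c$, $D_m(1)\ge-C$ and $Q_m(p>q)\le e^{-cq}$. By the second bound in (10), all such blocks occupy positions at most $q=\lceil\log^2n\rceil$ with posterior probability tending to one.

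Condition on the first $q$ blocks, assuming that they include the large ones. Let $R$ be the mass remaining after these stages. By Lemma 1, the later sticks define a random measure $P'$ whose law is the posterior given the remaining $n'\asymp n$ observations. Apart from the atoms of the large blocks, the first $q$ stages have expected mass $O(\log^4n/n)$.

Let $S$ be the set of remaining observed values in $I_i$. Then

$$
P(I_i)\ge R\,P'(S),\qquad P(i,\infty)\le R+O_P(\log^4n/n). \tag{20}
$$

The empirical measure of the remaining observations satisfies $\mathbb P'_{n'}(S)=\eta/8+O_P(n^{-1/2})$.

**The drift.** Extend the remaining sample by $t=\lfloor\eta n'/4\rfloor$ predictive draws. Each draw increases the number of non-singleton observations by at most two, so this number stays below $\eta n'$.

Lemma 2(a) applies to a block in $S$ as long as its size is at most $8\log^2n$. During that time, each draw joins it with probability at most $16\log^2n/n'$. A Chernoff bound and a union bound show that, with probability tending to one, no block in $S$ exceeds this size.

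There are at least $cn/\log^2n$ blocks in $S$. By Lemma 2, at each time $N$ the predictive probability of $S$ exceeds $\mathbb P'_N(S)$ by at least $cn^{-\gamma}/\log^2n$. The martingale part of $\mathbb P'_{n'+t}(S)-\mathbb P'_{n'}(S)$ has variance $O(1/n)$. Since $\gamma<1/2$, with probability tending to one,

$$
\mathbb P'_{n'+t}(S)-\mathbb P'_{n'}(S)\ge c\,n^{-\gamma}/\log^2n .
$$

Given $P'$, the new draws are i.i.d. from $P'$. So the same difference equals

$$
\frac t{n'+t}\big(P'(S)-\mathbb P'_{n'}(S)\big)+O_P(n^{-1/2}).
$$

It follows that $P'(S)\ge\eta/8+cn^{-\gamma}/\log^2n$ with probability tending to one. By (20),

$$
P(I_i)-\tfrac\eta8P(i,\infty)\ge c\,P(i,\infty)\,\frac{n^{-\gamma}}{\log^2n}-O_P\Big(\frac{\log^4n}{n}\Big).
$$

Suppose the distribution function of $P$ is within $n^{-\gamma}/\log^3n$ of that of $P_*$. Then by (19) the left side is $O(n^{-\gamma}/\log^3n)$, while $P(i,\infty)$ is bounded away from zero. This is incompatible with the last display, so the event has posterior probability tending to zero. ∎
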